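# The Price of Loose Couplings: Near-Tight Regret Bounds for Multi-Agent Contextual Bandits with Shared Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loosely coupled agents with the same score function can pool their observations. Lin, He and An proposed the algorithm MASCUCB for this setting, but did not determine how much pooling can gain. We answer this question up to logarithmic factors for $n$ agents, $K\ge4$ actions, $T$ rounds and contexts in $[0,1]^d$. We assume Lipschitz scores, independent noise, and known bounded local utilities on a coordination graph of bounded degree. First, when all agents see a common context, we prove a lower bound for every graph in terms of an isoperimetric parameter. Second, we match it with an algorithm that combines pessimistic estimates with an information bonus. Third, we evaluate the parameter. Planar graphs are as easy as uncoupled agents, while three-dimensional grids and expanders can be polynomially harder. For $d=1$ and $K=n\ge T$, the optimal regrets per agent are $T^{2/3}$, $T^{7/10}$ and $T^{3/4}$ respectively, whereas MASCUCB can have linear regret on a cycle. Finally, when contexts may differ between agents, every connected graph has the expander rate.

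**Keywords:** Multi-agent contextual bandit · Loose couplings · Minimax regret · Isoperimetry

## 1 Introduction

In many coordination problems, the global utility is a sum of local utilities that each involve a few agents. Lin, He and An [13] study a repeated version, in which the utilities depend on unknown scores that vary smoothly with a context. At bounded degree, their main theorem gives the algorithm MACUCB a regret of $\tilde O(nK^{1/(d+2)}T^{(d+1)/(d+2)})$. For agents with the same score function they propose MASCUCB, which pools all observations, but they state no explicit bound for it.

One may hope that pooling makes the team as efficient as a single learner with $nT$ rounds. There are two obstacles. First, the $n$ decisions of a round are made before any of their results is seen. Second, an agent that tries an action different from those of its neighbors may lose utility for that reason alone. In [13], the shape of the coordination graph affects the running time, while only its degrees enter the regret. We show that under pooling the shape also determines the best possible regret.

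The exponent $(d+1)/(d+2)$ is known to be optimal for one agent [17], and we use the same device of placing independent problems at well-separated contexts. Work on bandits with coordination graphs [2, 11] gives each group its own unknown parameters. Lower bounds for combinatorial semi-bandits [14] allow one sample of an arm per round. Nakamura et al. [15] allow several, and prove gap-dependent and adversarial upper bounds for general action sets. The closest work is that of Chan et al. [4] on uncoupled parallel learners. They attain the sequential regret plus a burn-in term, proportional in general to the number of learners times the eluder dimension, and they leave the necessity of such terms open. In our model we determine the whole cost of parallel play up to logarithmic factors, including its dependence on the couplings.

Several other ideas are related. The cost of disagreement is a spatial analogue of a switching cost [5]. Cutting a network into small pieces is used in bandits with interference [10] and in coordination with local communication [8]. The comparison that makes dimension two critical is that of Imry and Ma [9]. Our algorithm borrows the counting of pending observations from [6] and the explicit valuation of information from [16].

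We make four contributions, all under the assumptions of Section 3. First, for common contexts, we prove a lower bound on every graph. Second, we match it up to logarithmic factors with a new algorithm, PatchLCB (Theorem 1). Third, we obtain explicit rates for graphs with an excluded minor, grids and expanders (Corollary 1), and show that MASCUCB is polynomially suboptimal (Proposition 1). Fourth, for the private contexts of [13], we determine the rate on every connected graph (Theorem 2).

The dependence on the graph concerns large teams with many actions. Up to logarithmic factors, it changes the regret by at most $K^{1/d}$, and it disappears once $T\ge Kn^{d/2}$. From that horizon on, pooling improves the MACUCB bound by a factor $\tilde\Theta(n^{1/(d+2)})$.

## 2 Motivation Scenario

Consider the cloudlets of [13]. Suppose that they run the same hardware, observe the same time of day, and each select one of $K$ configurations. Suppose also that neighbors with different configurations pay a unit cost when users move between them.

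To detect an improvement of size $\epsilon$, the provider needs about $\epsilon^{-2}$ observations of a configuration. Switching the whole network costs about $\epsilon n$, which is wasteful when $n\gg\epsilon^{-2}$. The provider may instead switch a patch of $\epsilon^{-2}$ cloudlets. This costs about $1/\epsilon$ in scores, plus the boundary of the patch.

In a planar grid the boundary is also about $1/\epsilon$, so the couplings are harmless. In a three-dimensional grid it is about $\epsilon^{-4/3}$, and in an expander it is about $\epsilon^{-2}$. This informal calculation concerns one utility and one strategy. Our results show that no strategy does substantially better, and that no admissible utility is substantially harder.

## 3 Problem Description

The problem has the following components.

- $\mathcal C=[n]$ is the set of agents, and $\mathcal C^1,\dots,\mathcal C^m$ are distinct groups that include all singletons. Each group has at most $\Delta$ agents, and each agent is in at most $\Delta$ groups. The coordination graph joins two agents if they share a group.
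- Each agent has actions $[K]$, with $K\ge4$. The horizon is $T\ge2$.
- Contexts lie in $[0,1]^d$, $d\ge1$, with the supremum norm. They are fixed in advance, and $x_t=(x_{1,t},\dots,x_{n,t})$ is revealed at the start of round $t$.
- The unknown shared score $\mu:[K]\times[0,1]^d\to[0,1]$ is 1-Lipschitz in the context. After a joint action $a_t$ is played, one score in $[0,1]$ is observed for each agent. Given the past and $a_t$, these scores are independent with means $\mu(a_{i,t},x_{i,t})$. There is no other feedback.
- Each group has a known local utility $f^j(a^j,u^j)\in[0,1]$, depending on the actions and mean scores of its members. It is non-decreasing and 1-Lipschitz in each score $u_i$.

This is the shared-score model of [13], with explicit assumptions on the groups, the range of the utilities and the noise. Write
$$F(a,x)=\sum_j f^j\big(a^j,(\mu(a_i,x_i))_{i\in\mathcal C^j}\big),\qquad \mathrm{gap}(a,x)=\max_bF(b,x)-F(a,x).$$
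The regret is $Reg_T=\sum_t r_t$, where $r_t=\mathrm{gap}(a_t,x_t)\le\Delta n$.

**Minimax Regret.** Let $R^{\rm pri}$ be the supremum over utilities, of the infimum over algorithms, of the worst expected regret over scores and contexts. Define $R^{\rm com}$ in the same way for *common* contexts, which satisfy $x_{1,t}=\dots=x_{n,t}$. In that case we identify $x_t$ with one point. Clearly $R^{\rm com}\le R^{\rm pri}$. Constants may depend on $d$ and $\Delta$, and a tilde hides powers of $\log(nKT)$.

**Exploration Cost.** For $S\subseteq\mathcal C$, let $\partial(S)$ be the number of groups that meet both $S$ and its complement. For nonempty $W\subseteq\mathcal C$ and $0<\epsilon\le1$, define
$$c(W,\epsilon)=\min_{S:\,S\cap W\ne\emptyset}\frac{\partial(S)+\epsilon|S\cap W|}{\min\{1,\epsilon^2|S\cap W|\}},\tag{1}$$
$$\Lambda=\sup_{W,\epsilon}\ \min\big\{\epsilon|W|T,\ K\epsilon^{-d}c(W,\epsilon)\big\}.\tag{2}$$
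Thus $c(W,\epsilon)$ is the price of $\epsilon^{-2}$ observations from agents in $W$. Bounding the denominator by $\epsilon^2|S\cap W|$ gives the lower bound below. Taking a singleton or $S=\mathcal C$ gives the upper bounds:
$$1/\epsilon\ \le\ c(W,\epsilon)\ \le\ \min\big\{\Delta\epsilon^{-2},\ \max\{1/\epsilon,\epsilon|W|\}\big\}.\tag{3}$$

**Reference Rates.** For $1\le p\le2$, let $c_p(\epsilon)=\min\{\epsilon^{-p},\max\{1/\epsilon,\epsilon n\}\}$ and $\Lambda_p=\sup_{0<\epsilon\le1}\min\{\epsilon nT,K\epsilon^{-d}c_p(\epsilon)\}$. Balancing the two terms gives
$$\Lambda_p=nT\min\Big\{1,\ \big(\tfrac K{nT}\big)^{\frac1{d+1+p}},\ \max\Big\{\big(\tfrac K{nT}\big)^{\frac1{d+2}},\big(\tfrac KT\big)^{\frac1d}\Big\}\Big\}.\tag{4}$$
In particular, $\Lambda_1=\min\{nT,K^{1/(d+2)}(nT)^{(d+1)/(d+2)}\}$ is the sequential rate. Eq. (3) implies $\Lambda\ge\Lambda_1$.

## 4 Algorithms

### 4.1 Description of PatchLCB

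PatchLCB is designed for common contexts. It evaluates every action pessimistically and adds a bonus for information. The bonus is concave in the number of agents that try an action, so an experiment stops earning it once enough agents take part.

Set $L=\lceil\log_2T\rceil$, $\beta=\lceil2\ln(nKT)\rceil$ and $M=16\Delta L$. For $0\le\ell\le L$, partition the context space into nested dyadic cubes of side $\epsilon_\ell=2^{-\ell}$, and let $Q_\ell(x)$ be the cube containing $x$. The quotas are $q_0=0$ and $q_\ell=\beta\epsilon_\ell^{-2}$ for $\ell\ge1$. Let $N_t(k,Q)$ count the plays of action $k$ with context in $Q$, by all agents, before round $t$.

**Estimation rule:** Given $(k,x)$, take the largest $\ell\le L$ with $N_t(k,Q_\ell(x))\ge q_\ell$. The width is $w_t(k,x)=\epsilon_\ell$. The estimate $\hat\mu_t(k,x)$ is the mean of the first $q_\ell$ of these observations, ordered by round and then by agent. It is $0$ if $\ell=0$. Let $\underline F_t$ be $F$ with $\mu$ replaced by $\max\{0,\hat\mu_t-2w_t\}$, and let
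$$U_t(a,x)=4\Delta\sum_iw_t(a_i,x_i).$$
We omit the context when it is $x_t$.

**Selection rule:** Put $\lambda_\ell=M\beta\Lambda\epsilon_\ell^d/K$. Assign to a table of counts $N$ the value
$$V(N)=\sum_{\ell=1}^L\lambda_\ell\sum_{k}\ \sum_{Q\text{ of level }\ell}\min\{2,N(k,Q)/q_\ell\}\ \in\ [0,\,2LM\beta\Lambda].\tag{5}$$
Let $N_t^b$ be the counts that would result from playing $b$ in round $t$. The bonus is $I_t(b)=V(N_t^b)-V(N_t)$. PatchLCB plays a maximizer of
$$\Psi_t(b)=\underline F_t(b)+I_t(b).$$

### 4.2 Selection by Variable Elimination

The bonus does not decompose over the groups, so variable elimination (VE) cannot be applied directly to $\Psi_t$. However, the analysis needs less than a maximizer. Let $U_t^b$ be $U_t$ computed from the counts $N_t^b$, and define
$$\delta_t(a,b)=\underline F_t(a)+2U_t^b(a)-\Psi_t(b)-\xi,\qquad \xi=(M\Lambda+8\Delta n)/T.$$
We will only use that
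$$\delta_t(a,a_t)\le1/T\quad\text{for every }a.\tag{6}$$
Given $a$ and $b$, the *patch* $b^P$ follows $a$ on the set $P$ and $b$ elsewhere. The following search finds an action satisfying Eq. (6).

1. Start with any $b$.
2. Maximize $\delta_t(a,b)$ over $a$ by VE. This is possible because $U_t^b(a)$ is a sum of single-agent terms.
3. If the maximum is at most $1/T$, return $b$.
4. Otherwise, take the partition given by Lemma 4 below, replace $b$ by the patch with the largest $\Psi_t$, and go to Step 2.

By Lemma 4, each replacement increases $\Psi_t$ by more than $1/(nT)$. Eq. (5) and $\Lambda\le nT$ show that polynomially many VE calls suffice. We discuss the computation of the partition after Corollary 1.

### 4.3 Extensions

For private contexts, two simpler algorithms suffice. Both use the estimation rule above.

The *optimistic algorithm* maximizes $F$ with $\mu$ replaced by $\min\{1,\hat\mu_t+2w_t\}$.

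The *forcing algorithm* has a parameter $\ell^*\in[L]$. It takes a maximizer of $\underline F_t$ and then visits the agents in order. If some action has fewer than $q_{\ell^*}$ plays in $Q_{\ell^*}(x_{i,t})$, including those of the agents already visited, then agent $i$ is forced to play such an action.

## 5 Regret Analysis

Our main result characterizes the minimax regret for common contexts.

**Theorem 1.** *For every system of groups as in Section 3,*
$$\Omega\big(\Lambda+nT^{1-1/d}\big)\ \le\ R^{\rm com}\ \le\ O\big(\Lambda\log^3(nKT)+nT^{1-1/d}\log T\big).$$
*PatchLCB attains the upper bound with either selection method.*

We begin with the ingredients shared by our lower bounds. Fix $\epsilon\in(0,1]$ and put $\eta=\epsilon/8$. Let $Z_\epsilon$ be the regular grid in $[0,1]^d$ with spacing $1/\lfloor1/\epsilon\rfloor$, including the corners. Its size $J$ lies between $\epsilon^{-d}$ and $(2/\epsilon)^d$. Any assignment of values in $[\frac12-\eta,\frac12+\eta]$ to $Z_\epsilon$ is 1-Lipschitz, so it extends to a valid score function.

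Let $h=\lfloor K/2\rfloor$. For $k\in[h]$, call action $k$ the *test* with label $k$, and action $h+k$ the *relay* with label $k$. If $K$ is odd, the last action is another relay with label 1. The *agreement utility* of a group is 1 if its members have the same label, and 0 otherwise.

Scores are Bernoulli. For each action and grid point, we draw an independent list of scores in advance and reveal its entries in order. The relative entropy of a coin with mean $\frac12\pm\eta$ from a fair coin is at most $4\eta^2$. Pinsker's inequality therefore gives the following fact.

> (∗) Suppose that an event depends on one list only through its first $\lfloor\epsilon^{-2}\rfloor$ entries. Changing the mean of that list from $\frac12$ to $\frac12\pm\eta$ changes the probability of the event by at most $\frac14$.

**Lemma 1.** *We have $R^{\rm com}=\Omega(nT^{1-1/d})$. Moreover, for all $W$ and $\epsilon$,*
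$$R^{\rm com}=\Omega\big(\min\{\epsilon|W|T,\ K\epsilon^{-d}c(W,\epsilon)\}\big).$$

*Proof of Lemma 1.* Give every non-singleton group the agreement utility. An agent in $W$ has singleton utility $u_i$ on tests and 0 on relays. Every other agent has singleton utility 1 on relays and 0 on tests.

At each $z\in Z_\epsilon$, independently choose a uniform label $\kappa_z$. Test $\kappa_z$ has mean $\frac12+\eta$ at $z$, and all other actions have mean $\frac12$. At $z$, all local utilities are maximized simultaneously when everyone uses label $\kappa_z$, with tests in $W$ and relays elsewhere.

For the first claim, take $W=\mathcal C$ and $\epsilon=T^{-1/d}$, and present $T$ distinct grid points. Each agent misses the best test with probability at least $\frac12$ in every round. The expected regret is thus at least $\eta nT/2$.

Now consider the second claim, and write $c=c(W,\epsilon)$. If $J>T$, then $\epsilon\le2T^{-1/d}$ and the first claim suffices. Otherwise, present each grid point for a block of $H=\lfloor T/J\rfloor$ rounds. Fix a block with point $z$, and condition on the earlier history, which is independent of $\kappa_z$.

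Let $S_{t,k}$ be the set of agents with label $k$ in round $t$. Let $y_{t,k}$ count the agents outside $W$ that play test $k$. Define
$$\mathrm{cost}_t(k)=\partial(S_{t,k})/\Delta+\eta|S_{t,k}\cap W|+y_{t,k}.$$
A group contains at most $\Delta$ labels, so $r_t\ge\sum_{k\ne\kappa_z}\mathrm{cost}_t(k)$. If test $k$ is played $s$ times in round $t$, then $s\le|S_{t,k}\cap W|+y_{t,k}$. By Eq. (1) and $c\epsilon^2\le\Delta$,
$$\mathrm{cost}_t(k)\ge\max\Big\{\eta s,\ \frac c{8\Delta}\min\{1,\epsilon^2s\}\Big\}.\tag{7}$$

Put $q=\min\{\epsilon^{-2},|W|H/2\}$. Let $\tau_k$ be the first round by whose end test $k$ has been played at least $q$ times in the block, or $\infty$ if there is none. By Eq. (7), a label with $\tau_k<\infty$ has total cost at least $c/(8\Delta)$ if $q=\epsilon^{-2}$, and at least $\eta|W|H/2$ otherwise.

Let $E_k$ be the event that $\tau_k=\infty$, or that at least $\lfloor h/2\rfloor$ other labels $k'$ satisfy $\tau_{k'}\le\tau_k<\infty$. Sorting the $\tau_k$ shows that every trajectory lies in $E_k$ for at least half of the labels.

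All actions up to and including round $\tau_k$ are chosen after seeing fewer than $q$ scores of test $k$ at $z$. Hence (∗) applies to $E_k$. Comparing with the block in which all means are $\frac12$, we obtain $\Pr(E_{\kappa_z})\ge\frac12-\frac14$.

If $\tau_{\kappa_z}=\infty$, the agents in $W$ lose at least $\eta|W|H/2$. In the other case of $E_{\kappa_z}$, at least $\lfloor h/2\rfloor\ge K/8$ other labels have reached $q$ plays. The expected regret of the block is therefore at least
$$\tfrac14\min\{\eta|W|H/2,\ Kc/(64\Delta)\}.$$
Summing over blocks, with $JH\ge T/2$ and $J\ge\epsilon^{-d}$, proves the claim. □

We turn to the upper bound. The **good event** is that $|\hat\mu_t(k,x)-\mu(k,x)|\le2w_t(k,x)$ for all $t,k,x$.

**Lemma 2.** *For common or private contexts, the good event has probability at least $1-1/(nT)$. On this event, $F(a)-U_t(a)\le\underline F_t(a)\le F(a)$ for all $t$ and $a$.*

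*Proof of Lemma 2.* Level 0 is trivial. Fix an action and a cube of level $\ell\ge1$. The errors of their first $q_\ell$ observations are martingale differences, each in an interval of length one. By the Azuma–Hoeffding inequality, their sum exceeds $q_\ell\epsilon_\ell$ in absolute value with probability at most $2e^{-2\beta}\le2(nKT)^{-4}$.

At most $KnTL$ such pairs can receive observations, so a union bound gives the stated probability. The mean score varies by at most $\epsilon_\ell$ within the cube, which gives the good event. The last claim follows from the monotonicity and Lipschitz continuity of the utilities. □

The next lemma converts Eq. (2) into a partition. Its proof is the usual repeated removal of sparse cuts, as in [12].

**Lemma 3.** *For every $W\subseteq\mathcal C$ and $\epsilon\in(0,1]$, there is a partition $\mathcal P$ of $\mathcal C$ with*
$$\frac{\Lambda\epsilon^d}K\sum_{P\in\mathcal P}\min\{1,\epsilon^2|P\cap W|\}\ \ge\ \frac1\Delta\sum_{P\in\mathcal P}\partial(P)+\epsilon|W|-\frac\Lambda T.$$

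*Proof of Lemma 3.* Start with $W_1=W$. While $\epsilon|W_r|T>\Lambda$, Eq. (2) gives a set $S_r$ that meets $W_r$ and satisfies
$$\partial(S_r)+\epsilon|S_r\cap W_r|\le\frac{\Lambda\epsilon^d}K\min\{1,\epsilon^2|S_r\cap W_r|\}.\tag{8}$$
Set $W_{r+1}=W_r\setminus S_r$ and $P_r=S_r\setminus\bigcup_{s<r}S_s$, so that $P_r\cap W=S_r\cap W_r$. When the process stops, any remaining agents form one more part. It contains at most $\Lambda/(\epsilon T)$ members of $W$.

A group that meets several parts is split by some $S_r$, and it meets at most $\Delta$ parts. Thus $\sum_P\partial(P)\le\Delta\sum_r\partial(S_r)$. Summing Eq. (8) completes the proof. □

We now prove the key step. If a competitive action would remain uncertain after playing $b$, then some patch of it improves $b$. Summing over exchanges in this way is familiar from submodular local search [7].

**Lemma 4.** *With a common context, for all $t$, $a$ and $b$ there is a partition $\mathcal P$ such that*
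$$\sum_{P\in\mathcal P}\big(\Psi_t(b^P)-\Psi_t(b)\big)\ge\delta_t(a,b).$$
*In particular, every maximizer of $\Psi_t$ satisfies Eq.* (6).

*Proof of Lemma 4.* For $\ell\in[L]$, let $W_\ell$ contain the agents $i$ for which $(a_i,x_t)$ has width $2\epsilon_\ell$ under the counts $N_t^b$. All other agents have width $\epsilon_L\le1/T$. Fix a level $\ell$ that maximizes $\epsilon_\ell|W_\ell|$. Then
$$2U_t^b(a)\le M\epsilon_\ell|W_\ell|+8\Delta n/T.\tag{9}$$
Let $\mathcal P$ be the partition of Lemma 3 for $(W_\ell,\epsilon_\ell)$. We treat the two terms of $\Psi_t$ separately.

*(1) Utility.* We claim that
$$\sum_P\big(\underline F_t(b^P)-\underline F_t(b)\big)\ge\underline F_t(a)-\underline F_t(b)-\sum_P\partial(P).\tag{10}$$
Consider one local term $f\in[0,1]$ of $\underline F_t$. If its group lies in one part, it contributes $f(a)-f(b)$ to both sides. If the group meets $v\ge2$ parts, it contributes at least $-vf(b)$ to the left and exactly $f(a)-f(b)-v$ to the right. Since $(v-1)f(b)+f(a)\le v$, the claim follows.

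*(2) Bonus.* Write $I_t(b)=\sum_kg_k(n_k)$, where $n_k$ is the number of agents playing $k$ in $b$. By Eq. (5), each $g_k$ is concave and non-decreasing, with $g_k(0)=0$. Let $r_k^P$ and $s_k^P$ count the agents of $P$ that play $k$ in $b$ and in $a$, respectively. By concavity,
$$g_k(n_k-r_k^P+s_k^P)-g_k(n_k)\ge\big[g_k(n_k+s_k^P)-g_k(n_k)\big]-\big[g_k(n_k)-g_k(n_k-r_k^P)\big].$$
The second bracket is at most $(r_k^P/n_k)g_k(n_k)$, and it is zero if $n_k=0$. Its sum over $k$ and $P$ is thus at most $I_t(b)$.

The first bracket is non-negative. If $k=a_i$ for some $i\in W_\ell$, then $N_t^b(k,Q_\ell(x_t))<q_\ell$, so this bracket is at least $\lambda_\ell\min\{1,s_k^P/q_\ell\}$. By subadditivity, its sum over $k$ is at least
$$\lambda_\ell\min\{1,|P\cap W_\ell|/q_\ell\}\ \ge\ M\frac{\Lambda\epsilon_\ell^d}K\min\{1,\epsilon_\ell^2|P\cap W_\ell|\}.$$
Summing over $P$, and using Lemma 3, $M\ge\Delta$ and Eq. (9), we get
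$$\sum_P\big(I_t(b^P)-I_t(b)\big)\ge\sum_P\partial(P)+2U_t^b(a)-\xi-I_t(b).$$
Adding Eq. (10) proves the lemma. □

It remains to transfer progress between nearby contexts. Let $\rho(x,y)$ be the side of the smallest cube of level at most $L$ that contains both points. It satisfies the triangle inequality and $\rho(x,y)\ge\|x-y\|_\infty$.

**Lemma 5.** *For any points $x_1,\dots,x_T$, each $t\ge2$ can be assigned a round $\pi(t)<t$ so that every round is assigned at most twice and*
$$\sum_{t\ge2}\rho(x_t,x_{\pi(t)})\le2+4LT^{1-1/d}.$$

*Proof of Lemma 5.* Let $\rho_t=\min_{s<t}\rho(x_s,x_t)$. If $\rho_t=2\epsilon_\ell$ with $\ell\in[L]$, then $x_t$ is the first point in its cube of level $\ell$. Otherwise $\rho_t\le1/T$. Since
$$\epsilon_\ell\min\{T,\epsilon_\ell^{-d}\}\le T^{1-1/d},\tag{11}$$
we have $\sum_{t\ge2}\rho_t\le1+2LT^{1-1/d}$.

Make each $t\ge2$ a child of an earlier round that attains $\rho_t$. If $s$ has children $t_1<t_2<\cdots$, put $\pi(t_1)=s$ and $\pi(t_r)=t_{r-1}$ for $r\ge2$. A round is assigned only to its first child and its next sibling. By the triangle inequality, the total length is at most $2\sum_t\rho_t$. □

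*Proof of Theorem 1.* The lower bound is Lemma 1. For the upper bound, failure of the good event contributes at most $\Delta$ to the expected regret, so assume that it holds. Define
$$\Phi_t(x)=\max_a\big(U_t(a,x)-\mathrm{gap}(a,x)\big)\in[0,4\Delta n].$$
This function is non-increasing in $t$.

When a cube meets its quota, so do all its ancestors. Hence $w_t(k,x)\le\max\{w_t(k,y),\rho(x,y)\}$. Also, the gap is $2\Delta n$-Lipschitz in the common context. Therefore $|\Phi_t(x)-\Phi_t(y)|\le6\Delta n\rho(x,y)$, and Lemma 5 gives
$$\sum_{t=1}^T\Phi_t(x_t)\le2\sum_{t=1}^T\Phi_{t+1}(x_t)+O(nLT^{1-1/d}).\tag{12}$$

By Lemma 2, $\underline F_t(a)-\underline F_t(a_t)\ge r_t-\mathrm{gap}(a)-U_t(a)$. Substitute this into Eq. (6), and note that $U_t^{a_t}=U_{t+1}$. With $e_t=I_t(a_t)+\xi+1/T$, we obtain for every $a$
$$r_t+2\big(U_{t+1}(a,x_t)-\mathrm{gap}(a,x_t)\big)\le U_t(a,x_t)-\mathrm{gap}(a,x_t)+e_t.$$
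Maximizing over $a$ yields
$$r_t+2\Phi_{t+1}(x_t)\le\Phi_t(x_t)+e_t.$$
Sum over $t$ and apply Eq. (12). The bonuses telescope, so Eq. (5) gives
$$Reg_T\le2LM\beta\Lambda+M\Lambda+8\Delta n+1+O(nLT^{1-1/d}).$$
This is the claimed bound. □

We next evaluate $\Lambda$. In the following corollary, the groups are the vertices and edges of a graph, and constants may also depend on the graph family.

**Corollary 1.** *For graphs of bounded degree, $R^{\rm com}=\tilde\Theta(\Lambda_p+nT^{1-1/d})$, where*

1. *$p=1$ for graphs that exclude a fixed minor, including edgeless graphs, planar graphs and graphs of bounded treewidth;*
2. *$p=2-2/D$ for the $D$-dimensional grid with equal sides, for fixed $D\ge2$;*
3. *$p=2$ for expanders, that is, graphs with $\partial(S)=\Omega(|S|)$ whenever $|S|\le n/2$.*

*Proof of Corollary 1.* In each case, for every $v\ge1$ there is a partition into parts of size at most $v$ with $\sum_P\partial(P)=O(nv^{p/2-1})$. For case 3, use singletons. For case 2, use boxes of side $\lfloor v^{1/D}\rfloor$.

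For case 1, an $s$-vertex graph with a fixed excluded minor has $O(\sqrt s)$ vertices whose removal leaves components of size at most $2s/3$ [1]. Apply this recursively to components larger than $v$, charging $O(1/\sqrt s)$ to each vertex of a component of size $s$. Each vertex is charged $O(1/\sqrt v)$ in total. Make the removed vertices singletons.

Take $v=\epsilon^{-2}$. The denominators in Eq. (1) sum to $\epsilon^2|W|$ over the parts. Hence some part has ratio $O(\epsilon^{-p}n/|W|+1/\epsilon)$. Put $\epsilon'=\epsilon|W|/n\le\epsilon$. Since $p\ge1$, this ratio is $O(\epsilon'^{-p})$. The set $\mathcal C$ has ratio at most $\max\{1/\epsilon',\epsilon'n\}$. Thus $c(W,\epsilon)=O(c_p(\epsilon'))$, and $\Lambda=O(\Lambda_p)$.

Conversely, $\Lambda\ge\Lambda_1$ settles case 1. In the other cases, $\partial(S)=\Omega(|S|^{p/2})$ for $|S|\le n/2$. For grids, this is the edge-isoperimetric inequality $\partial(S)\ge|S|^{1-1/D}$ [3].

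Take $W=\mathcal C$. Since $\min\{1,y\}\le y^{p/2}$, sets of size at most $n/2$ have ratio $\Omega(\epsilon^{-p})$. Larger sets have ratio at least $\max\{1/\epsilon,\epsilon n/2\}$. Hence $c(\mathcal C,\epsilon)=\Omega(c_p(\epsilon))$, and $\Lambda=\Omega(\Lambda_p)$. □

The upper-bound analysis remains valid if $\Lambda$ is replaced throughout by any larger number. For these families, use a large constant multiple of $\Lambda_p$. The proof above then finds a set satisfying Eq. (8) among $\mathcal C$ and the parts of one fixed partition per level. On graphs of bounded treewidth, PatchLCB therefore attains the rate in polynomial time, given an oracle for the local utilities.

With private contexts, good separators no longer help.

**Theorem 2.** *For every system of groups as in Section 3 whose coordination graph is connected,*
$$R^{\rm pri}=\tilde\Theta\big(\Lambda_2+nT^{1-1/d}\big).$$
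*The upper bound does not require connectivity.*

*Proof of Theorem 2. (1) Lower bound.* Let $B=\lceil\log_2h\rceil$, and encode the labels by distinct $B$-bit strings. Theorem 1 already gives $\Omega(\Lambda_1+nT^{1-1/d})$. It remains to prove, for each $\epsilon$, that
$$R^{\rm pri}=\Omega\Big(B^{-1}\min\big\{\epsilon nT,\ K\epsilon^{1-d}n,\ K\epsilon^{-d-2}\big\}\Big).\tag{13}$$
If $n<2B$, this follows from the bound $\Omega(\Lambda_1)$, because $\epsilon n\le2B/\epsilon$. Assume that $n\ge2B$, so that $\Delta\ge2$.

Partition the graph into connected clusters with sizes between $2B$ and $s=2B(\Delta^2+1)$. To do so, repeatedly detach a minimal rooted subtree with at least $2B$ vertices from a spanning tree, and join the remainder to the last subtree. In each cluster, choose $B$ *sensors*, one for each bit. The other agents are *workers*, and there are at least $n/2$ of them.

Put $\theta=1/(\Delta s)$ and define the instance as follows.

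- Non-singleton groups have the agreement utility.
- A sensor has utility 0 on tests. On a relay, it has utility $u_i$ if its bit of the label is 1, and $\frac12$ otherwise.
- A worker has utility $\theta u_i$ on tests and $\theta/2$ on relays.
- The mean score of a relay is the first coordinate of the context.
- Test $k$ has mean $\frac12+\sigma_{k,z}\eta$ at $z\in Z_\epsilon$, with independent uniform signs $\sigma_{k,z}$.

For the first $T'=\min\{T,\lfloor hJ/2\rfloor\}$ rounds, draw pairs $(k_t,z_t)\in[h]\times Z_\epsilon$ uniformly without replacement. Workers receive context $z_t$. A sensor receives the all-ones corner if its bit of $k_t$ is 1, and the origin otherwise.

Compare $a_t$ with the action in which everyone uses label $k_t$, sensors relay, and workers test exactly when $\sigma_{k_t,z_t}=1$. Call a worker *wrong* if its choice between test and relay differs from this one. Call a cluster *deviating* if one of its sensors tests or one of its members has a label other than $k_t$.

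In this comparison, no sensor or agreement utility gains. A deviating cluster contains either a sensor that loses at least $\frac12$, or two adjacent members with different labels. A group meets at most $\Delta$ clusters, so we can charge a loss of $1/\Delta$ to each deviating cluster.

A worker in a non-deviating cluster loses $\theta\eta$ if it is wrong, and zero otherwise. Any worker gains at most $\theta\eta$. Since $2\theta\eta s\le1/(2\Delta)$,
$$r_t\ge\theta\eta\cdot\#\{\text{wrong workers}\}+\frac1{2\Delta}\#\{\text{deviating clusters}\}.\tag{14}$$

Call a pair $(k,z)$ *known* in round $t$ if test $k$ was played at $z$ more than $\epsilon^{-2}$ times before that round. Let $X_t$ count the known pairs that were not presented before round $t$. All their samples came from deviating clusters, each of which supplies at most $s$ samples per round. By Eq. (14), $Reg_T\ge\theta X_t\epsilon^{-2}/2$. If $\mathbb EX_t\ge hJ/16$ for some $t\le T'$, Eq. (13) follows.

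Otherwise, the pair of each round $t\le T'$ is known with probability at most $\frac18$, because it is uniform among at least $hJ/2$ remaining pairs. Condition on the order of the pairs and on all signs except $\sigma_{k_t,z_t}$. Consider two events:

- the pair is known, or at least half of the workers relay;
- the pair is known, or at least half of the workers test.

These events cover all outcomes, and (∗) applies to both. Averaging over the sign, with probability at least $\frac14$ the pair is known or at least $n/4$ workers are wrong. After removing the conditioning, the second alternative has probability at least $\frac18$. By Eq. (14), the expected regret is at least $T'\theta\eta n/32$. This proves Eq. (13).

*(2) Upper bound.* If $K>nT$, then $\Lambda_2=nT$ and the bound is trivial. Otherwise, assume the good event.

The optimistic algorithm has $r_t\le U_t(a_t)$. A play of width $2\epsilon_\ell$ increases a level-$\ell$ count that was below $q_\ell$ at the start of the round. There are at most $\min\{nT,K\epsilon_\ell^{-d}(q_\ell+n)\}$ such plays. All other plays have width at most $1/T$. Summing over levels gives
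$$Reg_T=\tilde O\Big(n+nT\max\big\{(\tfrac K{nT})^{1/(d+2)},(\tfrac KT)^{1/d}\big\}\Big).\tag{15}$$

For the forcing algorithm, write $\epsilon=\epsilon_{\ell^*}$. There are at most $\beta K\epsilon^{-d-2}$ forced plays, and each changes the utility by at most $\Delta$. Before forcing, the regret of round $t$ is at most $U_t(a_t^*)$, where $a_t^*$ is optimal. Each forced agent contributes at most $4\Delta$ to this quantity.

Suppose that an unforced agent $i$ has $w_t(a^*_{i,t},x_{i,t})=2\epsilon_\ell$ with $\ell\le\ell^*$. Then all actions meet their quota in $Q_\ell(x_{i,t})$ at the end of round $t$, but not all did at its start. This happens in at most one round per cube. By Eq. (11), these agents contribute $O(nLT^{1-1/d})$ in total. All remaining widths are at most $\epsilon$, so
$$Reg_T=O\big(\beta K\epsilon^{-d-2}+\epsilon nT+nLT^{1-1/d}\big).$$
Choose $\epsilon$ within a factor two of $\max\{1/T,(K/(nT))^{1/(d+3)}\}$. By Eq. (4), the better of this bound and Eq. (15) is $\tilde O(\Lambda_2+nT^{1-1/d})$. □

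## 6 Comparison with MASCUCB

We finally show that MASCUCB does not attain these rates. Its selection rule maximizes the estimated utility plus a sum of confidence terms, all computed from one shared collection of balls.

**Proposition 1.** *On a cycle with common contexts, MASCUCB has worst-case expected regret $\Omega(nT\min\{1,(K/T)^{1/d}\})$, provided that ties between balls are broken in the same way for all agents.*

*Proof of Proposition 1.* Give each agent utility $u_i$. Give each edge utility 1 if its ends play the same action, and 0 otherwise. All agents have the same degree, context and balls. MASCUCB therefore maximizes the number of agreeing edges plus $\sum_i\phi_t(a_i)$, for some index $\phi_t$ common to all agents. Every maximizer gives all agents the same action.

Put $H=\min\{T,\lfloor K/2\rfloor\}$ and $\epsilon=\lfloor T/H\rfloor^{-1/d}$. Present $\lfloor T/H\rfloor$ points of $Z_\epsilon$ for $H$ rounds each. At each point, one independent uniform action has mean $\frac12+\eta$, and the others have mean $\frac12$.

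Until the best action is played, the observations have the same law as when all means are $\frac12$. At most $K/2$ actions are played in a block, so the best one is missed with probability at least $\frac12$. The expected regret is at least $\eta nT/4$, and $\epsilon\ge(H/T)^{1/d}$. □

**Table 1.** Worst-case regret per agent for $K=n\ge T$ at bounded degree, up to logarithmic factors. The first four rows are minimax rates.

| Setting | General $d$ | $d=1$ |
|---|---|---|
| Common context, planar or bounded treewidth | $T^{(d+1)/(d+2)}$ | $T^{2/3}$ |
| Common context, three-dimensional grid | $T^{(3d+4)/(3d+7)}$ | $T^{7/10}$ |
| Common context, expander | $T^{(d+2)/(d+3)}$ | $T^{3/4}$ |
| Private contexts, any connected graph | $T^{(d+2)/(d+3)}$ | $T^{3/4}$ |
| MASCUCB as in Proposition 1, cycle | $T$ | $T$ |

## 7 Conclusion

We determined, up to logarithmic factors, how much agents with a shared score function can gain from pooling, for bounded utilities and bounded degree. With a common context, the answer is governed by the boundary cost of running an experiment on part of the network, and PatchLCB attains it on every graph. With private contexts, every connected graph has the expander rate. Our bounds do not cover unbounded degrees or the full-feedback variant of [13], and the exact logarithmic factors remain open.
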